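# Nonlinear Covariate Balance in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear Gram-Schmidt Walk (GSW) of Chen and Zhang (2026) balances polynomial or exponential features of $d$ covariates on $n$ units through an $n\times n$ Gram matrix. Its low-rank acceleration requires the eigenvalues of this matrix to decay. We show that no decay is needed to beat quadratic time. For arbitrary covariates with $d\le n$, we sample an assignment in time $n^{1.626+o(1)}d^{0.374}$ that satisfies the GSW covariance bound up to a constant factor. This factor approaches one as the robustness parameter does. The time is strongly subquadratic whenever $d\le n^{1-\Omega(1)}$, and an unconditional lower bound shows that this range cannot be enlarged. The main tool is a spectral approximation of the Gram matrix that may have full rank but can be applied to a vector by fast matrix multiplication. It also covers Gaussian kernels of arbitrary bandwidth in dimension $n^{o(1)}$, and it gives approximate kernel ridge regression in the same time.

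## 1. Introduction

The precision of a randomized experiment depends on how its units are assigned to treatment. Independent coin flips protect against arbitrary outcomes, but they leave chance differences between the covariates of the two arms. The GSW design of Harshaw et al. (2024), built on an algorithm of Bansal et al. (2019), controls these differences and keeps a prescribed share of that protection.

GSW can be run on any kernel (Harshaw, 2021), and Cytrynbaum (2026) determines its statistical rates over smoothness classes. Chen and Zhang (2026) run it on weighted tensor powers of the covariates. Their design balances interactions and smooth nonlinear functions without forming the features.

**Running time depends on the spectrum.** The exact implementation of Chen and Zhang takes $O(n^3)$ time. Their rank-$k$ implementation takes $O(n^2k)$ time, and its guarantee applies once the discarded eigenvalues fall below a constant tolerance. They identify a long plateau above this tolerance as the hard case. Such plateaus exist: a cubic kernel on $O(n^{1/3})$ covariates can have $\Omega(n)$ large eigenvalues. We therefore ask: *can nonlinear balance be achieved, for every spectrum, in much less time than it takes to write down the Gram matrix?*

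To our knowledge, earlier methods all need essentially quadratic time or more in the worst case. The self-balancing walk (Alweiss et al., 2021) and kernel halving (Dwivedi & Mackey, 2024) evaluate $\Theta(n^2)$ kernel entries and lose a logarithmic factor in balance. Aden-Ali (2026) reduces this loss to a constant, in time linear in the size of an explicit feature matrix. Nyström methods and kernel sketches supply such matrices (Musco & Musco, 2017; Ahle et al., 2020; Woodruff & Zandieh, 2020; Song et al., 2021), but they need a column for every large eigenvalue.

Known subquadratic kernel algorithms address different settings. Shetty et al. (2022) spend time quadratic in the number of points kept, which is about $n/2$ in an experiment. Indyk et al. (2025) multiply quickly by Gaussian kernel matrices whose entries have a small sum. High-precision kernel ridge regression requires essentially quadratic time under the strong exponential time hypothesis (Backurs et al., 2017).

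Our starting point is that an entrywise product of two rank-$r$ matrices can have rank $r^2$, while multiplying it by one vector reduces to two matrix-matrix products. We call such a matrix a *tile*. Sketching two halves of a tensor power produces a tile, but this can be inaccurate when either half has a large eigenvalue. We separate out the large eigenvalues one degree at a time, after which a few tiles suffice.

Our contributions are the following.

- **Approximation.** We construct a $(1\pm\epsilon)$ spectral approximation of the regularized Gram matrix from $\tilde O(d)$ tiles, with no assumption on the eigenvalues (Theorem 3.5).
- **Method.** We give a random walk that achieves the GSW covariance bound, up to a constant, using $O(\log^2n)$ ridge regressions (Proposition 4.2).
- **Scalability.** Together these give a design that runs in time $n^{1.626+o(1)}d^{0.374}$ for fixed-degree polynomial kernels and the exponential kernel (Theorem 5.1).
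- **Lower bound.** Any design with such a guarantee must read $\Omega(d^2/\log n)$ entries of the covariate or Gram matrix (Proposition 6.1). Strongly subquadratic time is thus possible exactly when $d\le n^{1-\Omega(1)}$.

**Roadmap.** Section 2 sets up the problem. Section 3 constructs the approximation, and Section 4 introduces the walk. Section 5 states the guarantees of the resulting design. Section 6 gives the lower bound and discusses limitations. All proofs are in Appendix A.

## 2. Problem Setup

**Outcomes and estimator.** Unit $i\in[n]$ has covariates $x_i\in\mathbb R^d$ and fixed potential outcomes $a_i,b_i$. A design is a random vector $z\in\{\pm1\}^n$ with $\mathbb Ez=0$. Let $\tau$ be the average treatment effect and $\hat\tau$ its Horvitz-Thompson estimator. With $\mu_i=a_i+b_i$, we have $\hat\tau-\tau=\mu^\top z/n$ (Harshaw et al., 2024).

**Moment kernels.** Write $\circ$ for the entrywise product. A *factor* of a positive semidefinite (PSD) matrix $M$ is a matrix $A$ with $M=AA^\top$. It is *normalized* if its rows have norm at most one. A *moment kernel of width $d$ and degree $D\ge1$* is a matrix

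$$
K=\sum_{k=0}^D\alpha_k\,G_1\circ\cdots\circ G_k,\qquad \alpha_k\ge0,\quad \sum_k\alpha_k\le1,
$$

where each $G_j$ is given by a normalized factor $X_j\in\mathbb R^{n\times d}$. The empty product is $\mathbf 1\mathbf 1^\top$.

The polynomial kernels of Chen and Zhang have $X_j=X/\xi$ for all $j$, where $X$ is the covariate matrix and $\xi=\max_i\|x_i\|$. Two other kernels reduce to this form.

**Claim 2.1.** *Each of the following is within $n^{-2}$, in operator norm, of an explicit moment kernel.*

1. *The exponential kernel $\exp(\langle x_i,x_j\rangle/\xi^2-1)$, with width $d$ and degree $O(\log n)$.*
2. *The Gaussian kernel of any bandwidth on any $n$ points in $\mathbb R^p$, $p\le\sqrt n$, with width $O(\log n)$ and degree $O(p\log n)$.*

**The benchmark.** For a robustness parameter $\phi\in(0,1)$, Lemma 4.2 and Proposition 5.1 of Chen and Zhang (2026) show that Gram GSW satisfies

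$$
\operatorname{Cov}(z)\preceq(\phi I+(1-\phi)K)^{-1},\qquad
n\operatorname{var}(\hat\tau)\le L_{\phi,\alpha}\overset{\rm def}=\tfrac1n\,\mu^\top(\phi I+(1-\phi)K)^{-1}\mu. \tag{1}
$$

Their low-rank guarantee requires $\|K-\tilde K\|<\phi/(1-\phi)$. Taking $s$ to be a large constant in the next claim shows that this can force $\tilde K$ to have rank $\Omega(n)$.

**Claim 2.2.** *For positive integers $q,s$, there are $n=sq^D$ unit vectors in dimension $d=Dq$ whose polynomial kernel has $n/s$ eigenvalues of size at least $s\,\alpha_DD!/D^D$.*

**Computational model.** We count operations on real numbers, including comparisons, elementary functions and biased coin flips. Fix $w\in[3/2,2)$ such that a $q\times q^2$ by $q^2\times q$ matrix product, and a $q^2\times q$ by $q\times q$ product, each cost $O(q^{2w})$. The two shapes have the same exponent, which is less than $3.252$ (Le Gall & Urrutia, 2018). Hence $w=1.626$ is admissible. Strassen's algorithm already gives $w=1.904$. Set

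$$
r\overset{\rm def}=\lceil\sqrt{n/d}\,\rceil,\qquad \mathcal T\overset{\rm def}=n^wd^{2-w}.
$$

Note that $r^2d=\Theta(n)$ and $nrd=O(\mathcal T)$ when $d\le n$.

**Notation.** Throughout, $n$ is large, $d\le n$, $\epsilon\in(0,1/2]$, and $D$ and $1/\epsilon$ are $O(n)$. The notation $\tilde O$ hides fixed powers of $D$, $1/\epsilon$ and $\log n$. We write $A\approx_\epsilon B$ for $(1-\epsilon)B\preceq A\preceq(1+\epsilon)B$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$ for any prescribed constant $c$. Constants $C$ may depend on $c$.

The matrix $A\bullet B$ has as its $i$th row the Kronecker product of the $i$th rows of $A$ and $B$. It is a factor of $(AA^\top)\circ(BB^\top)$.

## 3. Tiled Approximation of the Gram Matrix

### 3.1. Tiles

A *tile* is a matrix $(AA^\top)\circ(BB^\top)$, where $A$ and $B$ are given and have at most $r$ columns each. A sum of $\tilde O(d)$ tiles has the factor

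$$
\Phi=\begin{pmatrix}A_1\bullet B_1&A_2\bullet B_2&\cdots\end{pmatrix}. \tag{2}
$$

This factor has $\tilde O(n)$ columns, so it can represent a long plateau. We never form it.

**Lemma 3.1.** *Any $m\le n$ rows of $\Phi$, or their transpose, can be applied to a vector in time $\tilde O\big(nm\min(m,r^2)^{w-2}\big)$. For $m=n$ this is $\tilde O(\mathcal T)$.*

This use of matrix multiplication is the baby-step giant-step device of Brent and Kung (1978) and Nüsken and Ziegler (2004). Our task is to show that every moment kernel can be approximated in the form (2).

### 3.2. Separating Large Eigenvalues One Degree at a Time

Let $\Lambda=Cn\log n/r$. Call a PSD matrix *flat* if its operator norm is at most $\Lambda$.

**Lemma 3.2.** *For $k\le D$, we can compute in time $\tilde O(\mathcal T)$ an exact decomposition*

$$
G_1\circ\cdots\circ G_k=H+\sum_{j=1}^kF_j\circ G_{j+1}\circ\cdots\circ G_k .
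$$

*Here $H$ has a normalized factor with at most $r$ columns, and each $F_j$ has one with at most $rd$ columns. W.h.p., every $F_j$ is flat.*

We take a Nyström approximation (Williams & Seeger, 2000) after each multiplication by $G_j$, in a sweep like that of a tensor-train decomposition (Oseledets, 2011). The residuals $F_j$ may be far above the tolerance, so we keep them.

### 3.3. Sampling a Product of Two Flat Matrices

We first need cheap, bounded and unbiased samples of an entrywise product. The construction combines the randomized Hadamard transform (Ailon & Chazelle, 2009) with recursive sketching in the manner of Ahle et al. (2020).

**Lemma 3.3.** *Let $Q$ be an entrywise product of at most $D$ matrices with given normalized factors of at most $rd$ columns. After preprocessing in expected time $\tilde O(nrd)$, we can draw independent matrices $\hat Q$, each in expected time $\tilde O(n)$, with $\mathbb E\hat Q=Q$. Every draw has diagonal entries at most $8$ and comes with a factor of $\tilde O(1)$ columns.*

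Let $P$ and $Q$ be two such products. Draw independent samples $P_{l,a}$ and $Q_{l,a}$ for $l\le J$ and $a\le r$, and set

$$
\tilde M=\frac1J\sum_{l=1}^J\Big(\frac1r\sum_{a=1}^rP_{l,a}\Big)\circ\Big(\frac1r\sum_{a=1}^rQ_{l,a}\Big). \tag{3}
$$

**Lemma 3.4.** *If $P$ and $Q$ are flat, there is $J=\tilde O(d)$ such that, w.h.p.,*
$$D^{-2}I+\tilde M\approx_\epsilon D^{-2}I+P\circ Q.$$
*The matrix $\tilde M$ is a sum of $\tilde O(d)$ tiles, computed in expected time $\tilde O(\mathcal T)$.*

Each sample in (3) is reused in $r$ pairs. Flatness of $P$ makes it safe to reuse the samples of $Q$, and flatness of $Q$ does the same for the samples of $P$. Two applications of Lemma 3.2 supply both flat matrices.

---

**Algorithm 1** Tiled Approximation

**Require:** A moment kernel $K$ and an accuracy $\epsilon$.

1. For each $k\le D$, apply Lemma 3.2 to $G_1\circ\cdots\circ G_k$. Apply it again to each trailing product $G_{j+1}\circ\cdots\circ G_k$.
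2. Expand into terms of the forms $H$, $\;F\circ H'$ and $F\circ(F'\circ T)$, where $T$ is a trailing product.
3. Keep the terms of the first two forms. Replace each term of the third form by (3), with $P=F$ and $Q=F'\circ T$. Call the sum $\tilde K_k$.
4. **Return** $\tilde K=\sum_k\alpha_k\tilde K_k$ as a list of tiles.

---

**Theorem 3.5.** *For every moment kernel $K$, Algorithm 1 runs in expected time $\tilde O(n^wd^{2-w})$ and returns a sum $\tilde K$ of $\tilde O(d)$ tiles. W.h.p.,*
$$I+\tilde K\approx_\epsilon I+K.$$

## 4. The Ridge Walk

GSW solves up to $n$ linear systems in sequence, so fast multiplication by $\tilde K$ does not by itself make GSW subquadratic. We use a different walk, which moves all coordinates toward $\pm1$ together.

Let $\Psi$ be a feature matrix with rows $\psi_i$. At a fractional assignment $z\in(-1,1)^n$, put $v_i=1-z_i^2$, $V=\operatorname{diag}(v)$, and

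$$
R=(I+\Psi\Psi^\top V)^{-1}=I-\Psi(I+\Psi^\top V\Psi)^{-1}\Psi^\top V. \tag{4}
$$

The vector $Rs$ is the residual from a ridge regression of $s$ on $\Psi$ with weights $v$. The walk regresses random signs on the features and moves along the weighted residual.

---

**Algorithm 2** Ridge Walk

**Require:** Features $\Psi$, a step parameter $h$, and a number of steps $N$.

1. Set $z=0$.
2. Repeat $N$ times:
   - Draw independent uniform $s\in\{\pm1\}^n$ and $\sigma\in\{\pm1\}$.
   - Approximate $\sqrt h\,Rs$, clip its entries to $[-\tfrac14,\tfrac14]$, and multiply by $\sigma$. Call the result $\rho$.
   - Update $z\leftarrow z+V\rho$.
3. Round each $z_i$ independently to $\pm1$, preserving its mean. **Return** $z$.

---

The step resembles stochastic localization (Eldan, 2013), with the ridge matrix $VR$ in place of a covariance. We compute it by recursive preconditioning, as in Spielman and Teng (2014) and Dereziński et al. (2025).

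**Lemma 4.1.** *Suppose $\Psi$ has the form (2) and $\|\psi_i\|^2\le2$ for all $i$. Given $v\in[0,1]^n$, $s\in\mathbb R^n$ and a constant $c'$, we can compute $Rs$ w.h.p. to error $n^{-c'}\|s\|$, in time $n^{o(1)}\tilde O(\mathcal T)$.*

**Proposition 4.2.** *Suppose $\|\psi_i\|^2\le\kappa\le2$ for all $i$, and fix $c\ge1$. Suppose that at each step, given the past and $s$, the approximation has error at most $n^{-c-7}$ with probability at least $1-n^{-c-7}$. For suitable $h=\Theta(1/\log n)$ and $N=O(\log^2n)$, Algorithm 2 satisfies $\mathbb Ez=0$ and*

$$
\operatorname{Cov}(z)\preceq(1+\kappa)^2(I+\Psi\Psi^\top)^{-1}+n^{-c}I.
$$

*Moreover, for every $\mu\neq0$ and $\gamma\ge0$,*

$$
\Pr(|\mu^\top z|\ge\gamma)\le2\exp\Big(-\frac{\gamma^2}{C\log n\cdot\mu^\top(I+\Psi\Psi^\top)^{-1}\mu}\Big)+n^{-c}.
$$

As in the analysis of GSW, we charge variance to a decreasing quadratic form. Here that form is the ridge loss of $\mu$ with weights $v$. Its decreases telescope, so the number of steps does not enter the leading covariance term.

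## 5. Finite-Sample Properties

Set $t=\min\{1,(1-\phi)/\phi\}$. Our design runs Algorithm 1 with accuracy $\epsilon/10$, and then Algorithm 2 with $\Psi=\sqrt t\,\Phi$. Define

$$
C_\phi=\begin{cases}1/\phi,&\phi\ge1/2,\\ 4(1-\phi),&\phi<1/2.\end{cases}
$$

**Theorem 5.1.** *Let $K$ be a moment kernel of width $d$ and degree $D$, or a kernel from Claim 2.1 with the width and degree given there. The design runs in expected time*

$$
n^{w+o(1)}\,d^{2-w}\operatorname{poly}(D/\epsilon),
$$

*where one may take $w=1.626$. It satisfies $\mathbb Ez=0$ and*

$$
\operatorname{Cov}(z)\preceq(1+\epsilon)\,C_\phi\,(\phi I+(1-\phi)K)^{-1}.
$$

*Consequently, for all potential outcomes, $\hat\tau$ is unbiased and $n\operatorname{var}(\hat\tau)\le(1+\epsilon)C_\phi L_{\phi,\alpha}$. If $\mu\ne0$, then for every $\gamma\ge0$,*

$$
\Pr(|\hat\tau-\tau|\ge\gamma)\le2\exp\Big(-\frac{\gamma^2n}{C\,L_{\phi,\alpha}\log n}\Big)+2n^{-4}.
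$$

The factor $C_\phi$ is always below $4$. It equals $2$ at $\phi=1/2$ and tends to $1$ as $\phi\to1$. Taking $\epsilon=1/\log n$ does not change the exponent. In particular, the exponential and Gaussian kernels on $n^{o(1)}$ covariates can be balanced in time $n^{1.626+o(1)}$.

The same tools solve kernel ridge regression. Write $\|y\|_A^2=y^\top Ay$.

**Corollary 5.2.** *Let $K$ be as in Theorem 5.1, let $\lambda\ge1$, and put $A=\lambda I+K$. Given $\mu\in\mathbb R^n$, we can compute in the same expected time a vector $\hat y$ such that, w.h.p.,*
$$\|\hat y-A^{-1}\mu\|_A\le\epsilon\,\|A^{-1}\mu\|_A.$$

This is consistent with the hardness result of Backurs et al. (2017), which concerns superpolynomially small error.

## 6. When Quadratic Time Is Necessary

Suppose an algorithm accesses $X$ and $K$ by reading individual entries.

**Proposition 6.1.** *Fix $\phi\in(0,1)$, a constant $C_0$, and weights with $\sum_{k\ge1}\alpha_k>0$. Let $2\log n\le d\le n$. Suppose that for every $X\in\mathbb R^{n\times d}$ with unit rows, and $K=\sum_k\alpha_k(XX^\top)^{\circ k}$, an algorithm returns $z\in\{\pm1\}^n$ with*
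$$\mathbb E[zz^\top]\preceq C_0(\phi I+(1-\phi)K)^{-1}.$$
*Then on some input it reads $\Omega(d^2/\log n)$ entries in expectation.*

Thus $d=n^{1-o(1)}$ forces time $n^{2-o(1)}$. The case $d=n$ also shows that no method based only on the entries of a general Gram matrix can be strongly subquadratic. The hard instance consists of hidden clusters, as in the kernel regression lower bound of Fernandez et al. (2019).

**Limitations.** Our result is asymptotic. It relies on fast matrix multiplication and has large lower-order factors, so we make no claim about practical speed. Relative to GSW, it loses the factor $C_\phi$ in covariance and a logarithm in the tail exponent. It does not give subquadratic time for weights that decay so slowly that the truncation degree must be a large power of $n$.

We do not know the optimal exponent. A natural comparison is the problem of finding one correlated pair among $n$ random vectors. Tensor powers and fast matrix multiplication solve that problem in time about $n^{1.62}$ (Valiant, 2015), later improved to about $n^{1.58}$ (Karppa et al., 2018).

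## References

Aden-Ali, I. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

Ahle, T., Kapralov, M., Knudsen, J., Pagh, R., Velingker, A., Woodruff, D., and Zandieh, A. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

Ailon, N. and Chazelle, B. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.

Alweiss, R., Liu, Y. P., and Sawhney, M. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

Backurs, A., Indyk, P., and Schmidt, L. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. *NeurIPS*, 2017.

Bansal, N., Dadush, D., Garg, S., and Lovett, S. The Gram-Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing*, 2019.

Brent, R. and Kung, H. T. Fast algorithms for manipulating formal power series. *J. ACM*, 1978.

Chen, Q. and Zhang, P. Nonlinear covariate balance in experimental design. *ICML*, 2026.

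Cytrynbaum, M. The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057, 2026.

Dereziński, M., Musco, C., and Yang, J. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.

Dwivedi, R. and Mackey, L. Kernel thinning. *JMLR*, 2024.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

Fernandez, M., Woodruff, D., and Yasuda, T. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.

Harshaw, C. PhD thesis, Yale University, 2021.

Harshaw, C., Sävje, F., Spielman, D., and Zhang, P. Balancing covariates in randomized experiments with the Gram-Schmidt walk design. *JASA*, 2024.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Indyk, P., Kapralov, M., Sheth, K., and Wagner, T. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. *ICLR*, 2025.

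Karppa, M., Kaski, P., and Kohonen, J. A faster subquadratic algorithm for finding outlier correlations. *ACM Trans. Algorithms*, 2018.

Le Gall, F. and Urrutia, F. Improved rectangular matrix multiplication using powers of the Coppersmith-Winograd tensor. *SODA*, 2018.

Musco, C. and Musco, C. Recursive sampling for the Nyström method. *NeurIPS*, 2017.

Nüsken, M. and Ziegler, M. Fast multipoint evaluation of bivariate polynomials. *ESA*, 2004.

Oseledets, I. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.

Shetty, A., Dwivedi, R., and Mackey, L. Distribution compression in near-linear time. *ICLR*, 2022.

Song, Z., Woodruff, D., Yu, Z., and Zhang, L. Fast sketching of polynomial kernels of polynomial degree. *ICML*, 2021.

Spielman, D. and Teng, S.-H. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

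Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.

Williams, C. and Seeger, M. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2000.

Woodruff, D. and Zandieh, A. Near input sparsity time kernel embeddings via adaptive sampling. *ICML*, 2020.

## A. Missing Proofs

We use two standard facts. First, for PSD matrices $P$ and $Q$, the Schur product theorem gives $0\preceq P\circ Q\preceq\|P\|\,(I\circ Q)$. Hence

$$
\|P\circ Q\|\le\|P\|\max_iQ_{ii}. \tag{5}
$$

The second is a regularized matrix Chernoff bound.

**Lemma A.1.** *Let $Y_1,\dots,Y_m$ be independent PSD matrices of order $n^{O(1)}$ with $\|Y_a\|\le B$, and let $\bar Y$ be their average. If $m\lambda\ge CB\epsilon^{-2}\log n$, then w.h.p. $\lambda I+\bar Y\approx_\epsilon\lambda I+\mathbb E\bar Y$.*

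*Proof.* Suppose independent PSD matrices of order $p$ have norms at most $\eta$ and expectations summing to $I$. By Theorem 1.1 of Tropp (2012), their sum is $\approx_\epsilon I$ except with probability $2p\exp(-\epsilon^2/(3\eta))$.

Put $S=\lambda I+\mathbb E\bar Y$ and $\eta=B/(m\lambda)$. Apply this bound to the matrices $S^{-1/2}Y_aS^{-1/2}/m$, together with $\lambda S^{-1}$ divided into equal deterministic pieces of norm at most $\eta$. ∎

### A.1. Missing Proofs in Section 2

*Proof of Claim 2.1.* It suffices to obtain entrywise error $n^{-3}$. For the exponential kernel, truncate the weights $e^{-1}/k!$ at degree $O(\log n)$.

For the Gaussian kernel, rescale so that it equals $\exp(-\|x_i-x_j\|^2)$. This is a product over the $p$ coordinates, so consider one coordinate. Let $B=C\sqrt{\log n}$. Sort the $n$ values and shrink every gap longer than $B$ to length $B$. Each kernel entry changes by at most $e^{-B^2}$, and all differences $u$ now satisfy $|u|\le nB$.

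Let $J=\lceil\log_2(2n)\rceil$ and $a=(\sum_{l=0}^J4^{-l})^{-1}\in[3/4,1]$. Poisson summation gives

$$
\sum_{k\in\mathbb Z}e^{-a(u-kB)^2}=\frac{\sqrt{\pi/a}}{B}\sum_{m\in\mathbb Z}e^{-\pi^2m^2/(aB^2)}\cos\frac{2\pi mu}{B}.
$$

Keep the terms with $|m|\le B^2$ and normalize the result $f$ so that $f(0)=1$. Then $|f|\le1$, and $|f(u)-e^{-au^2}|\le e^{-\Omega(B^2)}$ for $|u|\le B/2$. The coefficients of $f$ are nonnegative. Therefore $f(u-u')$ is an inner product of explicit unit vectors of sines and cosines, in dimension $O(\log n)$.

Compare $\prod_{l=0}^Jf(u/2^l)$ with $e^{-u^2}$. For $|u|\le B/2$ they differ by at most $(J+1)e^{-\Omega(B^2)}$. Otherwise some $l\le J$ has $|u|/2^l\in(B/4,B/2]$, and both are at most $e^{-\Omega(B^2)}$ in absolute value. Multiplying over the coordinates gives $p(J+1)$ factors, with entrywise error at most $n^{-3}$ when $C$ is large. ∎

*Proof of Claim 2.2.* Take $s$ copies of each vector $D^{-1/2}(e_{i_1},\dots,e_{i_D})$ with $i_1,\dots,i_D\in[q]$. Their Gram matrix is $G=D^{-1}\sum_lE_l$, where the PSD matrix $E_l$ indicates agreement in the $l$th index. Every term in the expansion of $G^{\circ D}$ is PSD, so

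$$K\succeq\alpha_D\frac{D!}{D^D}\,E_1\circ\cdots\circ E_D.$$

The last product is block diagonal, with $n/s$ all-ones blocks of order $s$. ∎

### A.2. Missing Proofs in Section 3

*Proof of Lemma 3.1.* Consider one tile, with $A$ and $B$ restricted to the chosen rows. The vector $(A\bullet B)^\top y$, reshaped as a matrix, is $A^\top\operatorname{diag}(y)B$. Conversely, for coefficients reshaped as a matrix $Z$, the $i$th output is the inner product of the $i$th rows of $AZ$ and $B$.

Each operation is thus one matrix product with dimensions $r,r,m$ in some order, plus $O(mr)$ work. Put $q=\lceil\min(m,r^2)^{1/2}\rceil$. The product splits into $O((m/q^2)(r/q)^2)$ products of cost $O(q^{2w})$. Its cost is therefore

$$
O\big(mr^2\min(m,r^2)^{w-2}\big). \tag{6}
$$

Sum over the $\tilde O(d)$ tiles and use $r^2d=O(n)$. For $m=n$, use $\min(n,r^2)\ge n/d$. ∎

*Proof of Lemma 3.2.* Start with $U_0=\mathbf 1$. Given a normalized factor $U_{j-1}$ with at most $r$ columns, form $W=U_{j-1}\bullet X_j$. This matrix is normalized and has at most $rd$ columns.

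Sample $r$ rows $W_{i_1},\dots,W_{i_r}$ uniformly with replacement. Let the columns of $O$ be an orthonormal basis of their span. Set

$$
U_j=WO,\qquad H_j=U_jU_j^\top,\qquad F_j=W(I-OO^\top)W^\top.
$$

Both $U_j$ and the factor $W-U_jO^\top$ of $F_j$ are normalized. Moreover, $H_{j-1}\circ G_j=WW^\top=H_j+F_j$, where $H_0=\mathbf 1\mathbf 1^\top$. Multiply this identity entrywise by $G_{j+1}\circ\cdots\circ G_k$ and sum over $j$. This gives the decomposition, with $H=H_k$.

For flatness, view the rows as column vectors and apply Lemma A.1 with $Y_a=nW_{i_a}W_{i_a}^\top$, $\lambda=\Lambda$ and accuracy $1/2$. W.h.p.,

$$
\tfrac12(\Lambda I+W^\top W)\preceq\Lambda I+\frac nr\sum_aW_{i_a}W_{i_a}^\top.
$$

A unit vector $y$ orthogonal to the sampled rows therefore has $\|Wy\|^2\le\Lambda$. Hence $\|F_j\|\le\Lambda$.

Forming $W$ costs $O(nrd)$, and orthogonalization costs $O(r^3d)=O(nr)$. Each of $WO$ and $U_jO^\top$ consists of at most $d$ products of an $n\times r$ matrix with an $r\times r$ matrix. By (6), these cost $O(\mathcal T)$ in total. ∎

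*Proof of Lemma 3.3.* Let $g$ be the least power of two that is at least $CD^2\log^3n$. We first show how to *split* a matrix $A\in\mathbb R^{n\times p}$, with $p\le n^{O(1)}$, into blocks $A_1,\dots,A_q\in\mathbb R^{n\times g}$ with two properties:

- $AA^\top=\frac1q\sum_lA_lA_l^\top$.
- In every block, each row has squared norm at most $1+1/D$ times that of the corresponding row of $A$.

Pad $A$ with zeros so that $p$ is a power of two with $p\ge g$. Multiply on the right by a random diagonal sign matrix and by the orthogonal Walsh-Hadamard matrix. By Hoeffding's inequality, w.h.p. every squared entry is at most $O(\log n)/p$ times the squared norm of its row.

Now permute the columns uniformly, cut them into $q=p/g$ blocks, and multiply by $\sqrt q$. The first property holds exactly. For a nonzero row, the ratio of squared norms in the second property is an average of $g$ draws without replacement from numbers in $[0,O(\log n)]$ with mean one. By Hoeffding (1963), it exceeds $1+1/D$ with probability at most $\exp(-\Omega(g/(D^2\log^2n)))$.

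A union bound gives the second property with probability at least $1/2$. We check it and repeat until it holds. The expected time is $\tilde O(np)$.

Write $Q=M_1\circ\cdots\circ M_k$. In preprocessing, split the factor of each $M_j$. To draw a sample, choose a uniform block $B_j$ from each splitting, independently. Put $Y_1=B_1$. For $j\ge2$, split the $n\times g^2$ matrix $Y_{j-1}\bullet B_j$ and let $Y_j$ be a uniform block. Return $\hat Q=Y_kY_k^\top$ through its factor.

The first property gives
$$\mathbb E[Y_jY_j^\top\mid Y_{j-1}]=(Y_{j-1}Y_{j-1}^\top)\circ M_j,$$
so $\mathbb E\hat Q=Q$. The second gives $\hat Q_{ii}\le(1+1/D)^{2D}<8$. Both statements hold conditionally on the preprocessing, given which the draws are independent. Each draw takes expected time $\tilde O(n)$. ∎

*Proof of Lemma 3.4.* Take $J=\lceil CD^2\epsilon^{-2}\Lambda\log n/r\rceil$. Then $J=\tilde O(d)$, because $n/r^2\le d$. Write $\bar P_l=\frac1r\sum_aP_{l,a}$. We apply Lemma A.1 three times.

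First, $\|P_{l,a}\|\le\operatorname{tr}P_{l,a}\le8n$. The lemma with $m=r$, $\lambda=O(\Lambda)$ and accuracy $1/2$ gives, w.h.p. for all $l$,

$$
\|\bar P_l\|\le\tfrac32\|P\|+O(\Lambda)=O(\Lambda). \tag{7}
$$

Second, condition on samples of $P$ that satisfy (7). Then $\tilde M$ is the average of the $Jr$ independent matrices $\bar P_l\circ Q_{l,a}$. By (5), each has norm $O(\Lambda)$. The conditional mean of $\tilde M$ is

$$
M'=\frac1{Jr}\sum_{l,a}P_{l,a}\circ Q.
$$

By the choice of $J$, w.h.p. $D^{-2}I+\tilde M\approx_{\epsilon/3}D^{-2}I+M'$.

Third, without this conditioning, $M'$ is an average of $Jr$ independent matrices with mean $P\circ Q$. By (5), each has norm at most $8\|Q\|\le8\Lambda$. Hence w.h.p. $D^{-2}I+M'\approx_{\epsilon/3}D^{-2}I+P\circ Q$.

A union bound and composition give the approximation. Each average in (3) has a factor with $rg$ columns, so each of the $J$ summands is a sum of $g^2$ tiles. The $2Jr$ samples cost $\tilde O(nrd)\le\tilde O(\mathcal T)$. ∎

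*Proof of Theorem 3.5.* Algorithm 1 invokes Lemmas 3.2 and 3.4 a total of $O(D^3)$ times. This gives the time bound, and w.h.p. all invocations succeed.

Fix $k$. A term $H=H\circ\mathbf 1\mathbf 1^\top$ is one tile. A term $F\circ H'$ is a sum of at most $d$ tiles, obtained by cutting the factor of $F$ into groups of $r$ columns. In a term $F\circ(F'\circ T)$, the matrix $F$ is flat, and so is $F'\circ T$ by (5). Lemma 3.4 therefore applies to it.

There are at most $D^2$ terms of the third form. Sum their approximations, and add to both sides the exact terms and the unused multiple of $I$. This gives
$$I+\tilde K_k\approx_\epsilon I+G_1\circ\cdots\circ G_k.$$
Finally, multiply by $\alpha_k$, sum over $k$, and add $(1-\sum_k\alpha_k)I$ to both sides. ∎

### A.3. Missing Proofs in Section 4

*Proof of Lemma 4.1.* We use preconditioned Chebyshev iteration in its standard form (Spielman & Teng, 2014). Let $M$ and $Z$ be positive definite, with the eigenvalues of $ZM$ in a known interval $[a,b]$. Then $O(\sqrt{b/a}\log(2/\delta))$ applications of $M$ and $Z$ implement a symmetric linear operator that is $\approx_\delta M^{-1}$.

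Put $S=\Psi^\top V\Psi$, so that $\|S\|\le2n$. Let $L=\lceil\sqrt{\log n}\,\rceil$ and $\theta=n^{1/L}$. Define $M_0=I+S$ and $M_L=nI$. For $0<\ell<L$, sample $m_\ell=\lceil Cn\theta^{-\ell}\log n\rceil\le n$ indices uniformly with replacement, and set

$$
M_\ell=\theta^\ell I+\frac n{m_\ell}\sum_{\text{sampled }i}v_i\psi_i\psi_i^\top.
$$

By Lemma A.1, w.h.p. every $M_\ell$ is within a factor $3$ of $\theta^\ell I+S$ in the PSD order.

Set $Z_L=I/n$. If $Z_{\ell+1}\approx_{1/2}M_{\ell+1}^{-1}$, the eigenvalues of $Z_{\ell+1}M_\ell$ lie in $[1/(18\theta),14]$. Thus $O(\sqrt\theta)$ applications of $M_\ell$ and $Z_{\ell+1}$ implement some $Z_\ell\approx_{1/2}M_\ell^{-1}$. At level zero we use accuracy $\delta=n^{-c'-2}$, which costs a further factor $O(\log n)$. Substituting $Z_0$ in (4) gives error at most $\delta\|\Psi\|^2\|s\|\le n^{-c'}\|s\|$.

In one application of $Z_0$, the matrix $M_\ell$ is applied at most
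$$(C\sqrt\theta)^{\ell+1}\log n\le n^{o(1)}\sqrt{n/m_\ell}$$
times, where $m_0=n$. By Lemma 3.1, level $\ell$ costs $n^{o(1)}\tilde O(f(m_\ell))$, including vector operations, with

$$
f(m)=n^{3/2}\,m^{1/2}\min(m,r^2)^{w-2}.
$$

Since $w\ge3/2$, the function $f$ is nondecreasing. Hence $f(m_\ell)\le f(n)\le\mathcal T$. Summing over the $L$ levels finishes the proof. ∎

*Proof of Proposition 4.2.* Put $\delta=n^{-c-4}$, $\delta_0=n^{-c-7}$, $h=1/(C\log n)$ and $N=\lceil40h^{-1}\log(1/\delta)\rceil$. Write $\Delta=V\rho$ for a step. Since $|\Delta_i|\le v_i/4\le(1-|z_i|)/2$, the walk stays in the open cube. The sign $\sigma$ makes it a martingale, so $\mathbb Ez=0$. Expectations concerning a single step are conditional on the past.

*Clipping and solver error.* The singular values of $V^{1/2}\Psi(I+\Psi^\top V\Psi)^{-1}$ have the form $x/(1+x^2)\le1/2$. By (4), each row of $R$ therefore has norm at most $1+\sqrt\kappa/2\le2$.

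Let $\rho^*=\sigma\sqrt h\,Rs$. Hoeffding's inequality gives $\Pr(|\rho_i^*|>1/4)\le2e^{-1/(128h)}$. For large $C$, it follows that $\|\rho-\rho^*\|\le\delta_0$ except with probability $2\delta_0$. Both vectors always have norm at most $2n$. Thus

$$
\|\mathbb E\rho\rho^\top-hRR^\top\|\le4n\delta_0+8n^2\delta_0\le\delta. \tag{8}
$$

*Every coordinate moves.* Let $\Sigma=(V^{-1}+\Psi\Psi^\top)^{-1}=VR=R^\top V$. A positive definite matrix satisfies $\Sigma_{ii}\ge1/(\Sigma^{-1})_{ii}$. Hence $R_{ii}\ge1/(1+v_i\|\psi_i\|^2)\ge1/(1+\kappa)$, and (8) gives

$$
\mathbb E\rho_i^2\ge\frac h{(1+\kappa)^2}-\delta\ge\frac h{10}. \tag{9}
$$

The function $f(x)=\sqrt{1-x^2}$ has $f''(x)=-(1-x^2)^{-3/2}$. Between $z_i$ and $z_i+\Delta_i$ we have $1-x^2\le\frac32v_i$, so $f''\le-\frac12v_i^{-3/2}$ there. Taylor's theorem and (9) give

$$
\mathbb Ef(z_i+\Delta_i)\le f(z_i)-\tfrac14v_i^{1/2}\,\mathbb E\rho_i^2\le(1-h/40)f(z_i).
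$$

After $N$ steps, therefore,

$$
\mathbb Ev_i\le\mathbb E\sqrt{v_i}\le\delta. \tag{10}
$$

*The potential.* Fix $\mu$ and define the weighted ridge loss

$$
\mathcal L(v)=\min_\beta\Big\{\|\beta\|^2+\sum_iv_i(\mu_i-\langle\psi_i,\beta\rangle)^2\Big\}=\mu^\top\Sigma\mu.
$$

The residual at the minimizer is $y=R\mu$, so $Vy=\Sigma\mu$. Since $\Sigma\preceq I$,

$$
\|\Sigma\mu\|^2\le\mathcal L(v)\le\mathcal L(\mathbf 1)\le\|\mu\|^2. \tag{11}
$$

Let $v'$ be the weights after the step. Then $\mathbb E(v_i-v_i')=v_i^2\,\mathbb E\rho_i^2$. Evaluating the objective for $v'$ at the minimizer for $v$, and using (9), gives

$$
\mathcal L(v)-\mathbb E\mathcal L(v')\ge\sum_iv_i^2y_i^2\,\mathbb E\rho_i^2\ge\Big(\frac h{(1+\kappa)^2}-\delta\Big)\|\Sigma\mu\|^2.
$$

On the other hand, (8) and $R^\top V=\Sigma$ give $\mathbb E(\mu^\top\Delta)^2\le h\|\Sigma\mu\|^2+\delta\|\mu\|^2$. Combining these bounds with (11),

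$$
\mathbb E(\mu^\top\Delta)^2\le(1+\kappa)^2\big(\mathcal L(v)-\mathbb E\mathcal L(v')\big)+10\delta\|\mu\|^2.
$$

Martingale increments are orthogonal, and the final rounding adds variance at most $\delta\|\mu\|^2$ by (10). Summing over the steps yields

$$
\mathbb E(\mu^\top z)^2\le(1+\kappa)^2\mathcal L(\mathbf 1)+(10N+1)\delta\|\mu\|^2.
$$

As $\mathcal L(\mathbf 1)=\mu^\top(I+\Psi\Psi^\top)^{-1}\mu$, this proves the covariance bound.

*Tails.* Let $S$ be the sum of the ideal increments $\mu^\top V\rho^*=\sigma\sqrt h\,\mu^\top\Sigma s$ along the actual trajectory. By (11), each is conditionally subgaussian with variance proxy $h\mathcal L(\mathbf 1)$. Hence $S$ has variance proxy $Nh\mathcal L(\mathbf 1)=O(\log n)\mathcal L(\mathbf 1)$.

By (10) and Markov's inequality, the final rounding moves $z$ by at most $1/n$ except with probability $n^3\delta$. So, outside an event of probability $2N\delta_0+n^3\delta\le n^{-c}$,

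$$|\mu^\top z-S|\le2\|\mu\|/n\le\mathcal L(\mathbf 1)^{1/2}.$$

The last step uses $\mathcal L(\mathbf 1)\ge\|\mu\|^2/(1+2n)$. For $\gamma\ge2\mathcal L(\mathbf 1)^{1/2}$, apply the subgaussian bound to $\Pr(|S|\ge\gamma/2)$. For smaller $\gamma$, the claimed bound exceeds one. ∎

### A.4. Missing Proofs in Section 5

*Proof of Theorem 5.1.* Take $c=4$. The time bound follows from Theorem 3.5 and $O(\log^2n)$ applications of Lemma 4.1. The clipping and the sign $\sigma$ make the output a mean-zero assignment whether or not the approximation succeeds.

Put $\epsilon'=\epsilon/8$. By Theorem 3.5 and Claim 2.1, we have $I+\tilde K\approx_{\epsilon'}I+K$ with probability at least $1-n^{-4}$. Condition on such a $\tilde K$.

Since $K_{ii}\le1$, we have $\tilde K_{ii}\le1+2\epsilon'$. We may therefore take $\kappa=t(1+2\epsilon')\le2$, and then $1+\kappa\le(1+\epsilon')(1+t)$. Also, since $t\le1$,

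$$
I+t\tilde K=(1-t)I+t(I+\tilde K)\approx_{\epsilon'}I+tK. \tag{12}
$$

Apply Proposition 4.2, and use $zz^\top\preceq nI$ on the failure event. Unconditionally,

$$
\operatorname{Cov}(z)\preceq\frac{(1+\epsilon')^2}{1-\epsilon'}\,(1+t)^2(I+tK)^{-1}+2n^{-3}I.
$$

The first fraction is at most $1+\epsilon/2$. Write $M=\phi I+(1-\phi)K$.

- If $\phi\ge1/2$, then $1+t=1/\phi$ and $I+tK=M/\phi$.
- If $\phi<1/2$, then $t=1$ and $M\preceq(1-\phi)(I+K)$.

In both cases $(1+t)^2(I+tK)^{-1}\preceq C_\phi M^{-1}$. Finally, $M\preceq nI$ gives $2n^{-3}I\preceq(\epsilon/2)M^{-1}$. This proves the covariance bound, and the variance bound follows from the definition of $L_{\phi,\alpha}$ in (1).

For the tail bound, note that $t\ge1-\phi$, so $I+tK\succeq M$. By (12), $\mu^\top(I+t\tilde K)^{-1}\mu\le2nL_{\phi,\alpha}$. Apply Proposition 4.2 with threshold $n\gamma$ and add the failure probability. ∎

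*Proof of Corollary 5.2.* Take $\tilde K$ as above, with $t=1/\lambda$. Put $B=I+tK$ and $\tilde B=I+t\tilde K$. By (12), the eigenvalues of $B^{1/2}\tilde B^{-1}B^{1/2}$ lie within $2\epsilon'$ of one. Hence

$$
\|\tilde B^{-1}\mu-B^{-1}\mu\|_B\le2\epsilon'\|B^{-1}\mu\|_B.
$$

Lemma 4.1 with $V=I$ computes $\tilde B^{-1}\mu$ to error $n^{-4}\|\mu\|$. Since $I\preceq B\preceq(n+1)I$, this adds relative error $O(n^{-3})$ in the $B$-norm. Dividing the result by $\lambda$ gives $\hat y$. ∎

### A.5. Missing Proofs in Section 6

*Proof of Proposition 6.1.* Let $q=\min(d,\lfloor c_0n\rfloor)$, where $c_0>0$ is a small constant chosen below. Give each unit an independent uniform label in $[q]$, and let $x_i$ be the corresponding standard basis vector.

With $a=\sum_{k\ge1}\alpha_k$, we have $K=\alpha_0\mathbf 1\mathbf 1^\top+aXX^\top$. The guarantee implies

$$
\mathbb E\|X^\top z\|^2\le C_0\operatorname{tr}\big(X^\top(\phi I+(1-\phi)aXX^\top)^{-1}X\big)\le C_1q,\qquad C_1=\frac{C_0}{(1-\phi)a}.
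$$

Suppose the expected number of reads is at most $Q/8$ on every input. We may assume $Q\le n^2$. By Markov's inequality, we can fix the algorithm's randomness so that, with probability at least $3/4$ over the labels, it makes at most $Q$ reads and returns $z$ with $\|X^\top z\|^2\le8C_1q$. Stop it after $Q$ reads.

*Few outputs are likely.* Add $q$ reference units with the known labels $1,\dots,q$. Every informative read asks whether two distinct units share a label. Call a read a *merge* if the answer is yes and the two units were not already connected by yes answers. Each connected component contains at most one reference unit. So the number of merges is at most the number of original units that ever receive a yes.

At most $4Q/q$ units take part in more than $q/2$ reads. Now consider an original unit that has so far taken part in at most $q/2$ reads, all answered no. Given the history and all other labels, its label is uniform on at least $q/2$ values. Its next read therefore returns yes with probability at most $2/q$.

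Each read involves two units, so the expected number of merges is at most $4Q/q+4Q/q=8Q/q$. With probability at least $3/4$ there are at most $32Q/q$ merges. The positions of the merges determine all the answers, and hence the output. On this event, $z$ lies in a fixed set of at most $(Q+1)^{32Q/q}$ vectors.

*A fixed output is rarely balanced.* Fix $z$. Some $n'\ge n/2$ units share a sign. Condition on the labels of the others.

The label counts of these $n'$ units are distributed as $q$ independent Poisson variables of mean $n'/q$, conditioned to sum to $n'$. The conditioning event has probability at least $1/(3\sqrt n)$, and each Poisson atom is at most $(q/n')^{1/2}$. Thus each value of $X^\top z$ has probability at most $3\sqrt n\,(2c_0)^{q/2}$.

The number of vectors in $\mathbb Z^q$ with squared norm at most $8C_1q$ is at most $e^{8C_1q}\big(\sum_{j\in\mathbb Z}e^{-j^2}\big)^q$. For small enough $c_0$, it follows that

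$$
\Pr\big(\|X^\top z\|^2\le8C_1q\big)\le3\sqrt n\,e^{-q}.
$$

With probability at least $1/2$, the output both lies in the fixed set and satisfies this norm bound. A union bound gives

$$
\tfrac12\le(Q+1)^{32Q/q}\cdot3\sqrt n\,e^{-q}.
$$

Since $q\ge2\log n$ and $Q\le n^2$, we conclude that $Q=\Omega(q^2/\log n)=\Omega(d^2/\log n)$. ∎
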